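# Exact minimax risks for Gamma mixtures in the multiplicative censoring model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density $f$ on $\mathbb R^+$ is to be estimated from $n$ products $Y_i=X_iU_i$, where $X_i\sim f$ and $U_i\sim\beta(1,k)$ are independent. The integer $k$ is fixed and known, and $k=0$ stands for direct observations. For a mixed Gamma density, Belomestny, Comte and Genon-Catalot obtained the $\mathbb L^2$-risk bound $(\log n)^{2k+1}/n$. We determine the asymptotic minimax risk, with its exact constant, on three nested classes of Gamma mixtures with bounded integer shapes and arbitrarily many components. If the rate parameters lie in $[a,b]$, $0<a<b$, the order is $(\log n)^{k+1/2}/n$. The constant involves the arithmetic-geometric mean of $b$ and $b-a$ and is attained adaptively. On this class, Laguerre projection estimators with fixed scale and deterministic dimension lose a factor of at least $(\pi/2)^{k+1/2}$. For $k\ge1$, the exponent of $\log n$ becomes $2k$ if the rate parameters are only bounded above, and $2k+3$ if only their mean is bounded. For $k=0$ these two exponents are $1/2$ and $2$.

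**Keywords.** Exact constant. Gamma mixtures. Laguerre basis. Lower bounds. Multiplicative censoring.

**MSC 2020.** 62G07, 62C20.

## 1. Introduction

Let $X_1,\dots,X_n$ be *i.i.d.* positive variables with unknown density $f$, and suppose that we only see
$$Y_i=X_iU_i,\qquad i=1,\dots,n.\tag{1}$$
The $U_i$ are *i.i.d.*, independent of the $X_i$, with density $k(1-u)^{k-1}$ on $[0,1]$ for a known integer $k\ge1$. The value $k=0$ means $U_i=1$. With $\|\cdot\|$ the $\mathbb L^2$-norm, the minimax risk on a class $\mathcal C$ is
$$\mathcal R_n(\mathcal C)=\inf_{\hat f}\sup_{f\in\mathcal C}\mathbb E_f\|\hat f-f\|^2 .$$

The case $k=1$ is the multiplicative censoring model of Vardi (1989). For general $k$, Belomestny, Comte and Genon-Catalot (2016), hereafter BCG, built projection estimators on the Laguerre basis. In their Section 3.2 they single out mixed Gamma densities, for which the bias decreases geometrically and the risk is $O((\log n)^{2k+1}/n)$. For $k=0,1$, the sharper variance bounds of Comte and Genon-Catalot (2018) reduce the exponent to $k+1/2$. The lower bounds of BCG, their correction in Belomestny *et al.* (2017), and the Mellin-transform results of Belomestny and Goldenshluger (2020) and Brenner Miguel *et al.* (2021) concern classes of finite smoothness. They do not say how well a Gamma mixture can be estimated.

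For directly observed normal location mixtures, Kim (2014) and Kim and Guntuboyina (2022) found the minimax $\mathbb L^2$-risk up to constants. Exact constants are classical for classes defined by analyticity, see Golubev and Levit (1996). For exponential mixtures, Jewell (1982) and Rebafka and Roueff (2015) estimate the mixing law, which is a different problem. We know of no earlier exact constant for the classes studied here, even when $k=0$.

In this paper, we compute $\mathcal R_n$ up to a factor $1+o(1)$ for Gamma mixtures with bounded integer shapes and any number of components. It equals an explicit constant times $(\log n)^e/n$, with the following exponents $e$.

| Constraint on the rate parameters | $k=0$ | $k\ge1$ |
|---|---|---|
| in $[a,b]$, $0<a<b$ | $1/2$ | $k+1/2$ |
| in $(0,b]$ | $1/2$ | $2k$ |
| mean at most $b$ | $2$ | $2k+3$ |

Thus the exponent $2k+1$ can be improved on the first two classes, while no estimator reaches it on the third.

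The proofs replace the Laguerre space by a space of exponential sums. Near a point $x$, such a space behaves like the functions with frequencies below some $\xi(x)$. This gives both the variance of a projection estimator and the least favourable perturbations of $f$. The best exponents come from potential theory.

Section 2 defines the estimators. Section 3 gives the minimax risks and compares them with those of Laguerre estimators. Section 4 contains concluding remarks, and the proofs are in Section 5.

## 2. Projection estimators on exponential sums

Throughout,
$$L=\log n,\qquad d_k=\frac1{\pi(2k+1)\,k!^2},$$
and AGM is the arithmetic-geometric mean. Constants $C$ may depend on the fixed parameters, but not on $n$.

### 2.1. Exponential sums

Let $\Lambda=(\lambda_1,\dots,\lambda_m)$ be positive numbers, with repetitions allowed. Let $S_\Lambda\subset\mathbb L^2(\mathbb R^+)$ be spanned by the functions $x^ie^{-\lambda x}$, where $\lambda\in\Lambda$ and $i$ is less than the multiplicity of $\lambda$. Denote by $(\psi_j)$ an orthonormal basis of $S_\Lambda$ and by $P$ the orthogonal projector. The Laguerre space corresponds to $\Lambda=(1,\dots,1)$. Set
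$$B(z)=\prod_j\frac{z-\lambda_j}{z+\lambda_j},\qquad \sigma=2\sum_j\lambda_j,\qquad \tau(\xi)=\sum_j\frac{2\lambda_j}{\lambda_j^2+\xi^2},\qquad \Omega=1\vee\sup_{\xi>0}\xi\tau(\xi).$$

We call a sequence of triples $(\Lambda,x,\xi)$, with $x,\xi>0$, *regular* if
$$\omega:=x\xi\to\infty\quad\text{and}\quad \tau(t\xi)/x\to\varrho(t)\ \text{ for all }t>0,$$
where $\varrho$ is finite and strictly decreasing, $\varrho(1)=1$ and $\varrho(\infty)=0$.

### 2.2. Preliminary formulas

Put
$$Tg(y)=\mathbb E[g(y/U)/U],\qquad Dv=\frac{(y^kv)^{(k)}}{k!},\qquad D^*h=\frac{(-1)^k}{k!}y^kh^{(k)}.$$
The density of $Y$ is $Tf$, and $Tg(y)=k\int_y^\infty(1-y/x)^{k-1}g(x)\,dx/x$ for $k\ge1$. For $v\in C^k[0,\infty)$, $h$ a Schwartz function on $[0,\infty)$ and $c\ge0$,
$$\mathbb E\,Dv(xU)=v(x),\qquad TD^*h=h,\qquad \|e^{c\cdot}Tg\|\le\mathbb E(U^{-1/2})\,\|e^{c\cdot}g\|.\tag{2}$$
The two identities are Taylor's formula with integral remainder, at $0$ for $y^kv$ and at infinity for $h$. The inequality follows from Minkowski's inequality and $U\le1$. These are variants of formulas (5), (6) and (8) of BCG.

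### 2.3. Projection estimator and upper risk bound

Given $\Lambda$ and $c\ge0$, define
$$\hat f_{\Lambda,c}=e^{-c\cdot}\,\frac1n\sum_{i=1}^nJ_{Y_i},\qquad J_y=\sum_jD(e^{c\cdot}\psi_j)(y)\,\psi_j,\qquad V(y)=\|e^{-c\cdot}J_y\|^2.$$
For $c=0$ and $\Lambda=(1,\dots,1)$, this is the estimator of BCG.

**Proposition 2.1.** *If $e^{c\cdot}f\in\mathbb L^1\cap\mathbb L^2$, then*
$$\mathbb E\|\hat f_{\Lambda,c}-f\|^2\le\|(I-P)(e^{c\cdot}f)\|^2+\mathbb EV(Y)/n.\tag{3}$$
*For $c=0$ the two sides differ by exactly $\|Pf\|^2/n$. For $y>0$ and each $\zeta\in\{\sigma,\sqrt{\sigma/y},\Omega/y\}$,*
$$V(y)\le C_k(1+cy)^{2k}e^{2cy}\,\zeta\,(1+y\zeta)^{2k}.\tag{4}$$
*Along a regular sequence with $cx$ bounded,*
$$V(x)\sim d_k\,x^{2k}\xi^{2k+1}.\tag{5}$$

### 2.4. Choice of the exponents and adaptive estimation

Let $\mu$ be a finite measure with a positive density on the interior of a compact subinterval of $(0,\infty)$. Denote by $\Lambda(\mu)$ the set of points defined by $\mu((0,\lambda_j])=j-1/2$, taken in that interval.

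For $0<\alpha<\beta$ and $\ell>0$, set $A=\mathrm{AGM}(\beta+\alpha,\beta-\alpha)$ and
$$\mu_{\alpha,\beta,\ell}(d\lambda)=\frac{\ell A}{\pi^2}\,\frac{\mathbf 1_{(\alpha,\beta)}(\lambda)\,d\lambda}{\sqrt{(\lambda^2-\alpha^2)(\beta^2-\lambda^2)}}.\tag{6}$$
Up to normalization, this is the limiting distribution of the zeros of Zolotarev's extremal rational functions (see Beckermann and Townsend (2017) for these functions). For $0<2c<a<b$ and $0<\epsilon<1$, let $\hat f^{a,b,c,\epsilon}$ be $\hat f_{\Lambda,c}$ with $\Lambda=\Lambda(\mu_{a-c,\,b-c,\,(1+\epsilon)L})$.

We choose the parameters by a standard hold-out rule.

1. Enumerate the rational quadruples $(a,b,c,\epsilon)$ satisfying these inequalities. Among the first $\lfloor\log L\rfloor$, keep those with $b\le\log L$.
2. Set aside $n'=\lfloor n/\log L\rfloor$ observations, and compute the corresponding estimators from the others.
3. Let $\tilde f$ be the candidate $v$ that minimizes $\|v\|^2-(2/n')\sum Dv(Y_i)$, the sum being over the observations set aside.

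For the finitely many $n$ where this is undefined, put $\tilde f=0$.

## 3. Minimax risks on Gamma mixtures

### 3.1. Classes of mixtures

Let $\gamma_{p,\theta}(x)=\theta^px^{p-1}e^{-\theta x}/(p-1)!$ and fix an integer $q\ge1$. We consider the densities $f=\int\gamma_{p,\theta}\,dQ(p,\theta)$, where $Q$ is a probability on $\{1,\dots,q\}\times(0,\infty)$.

The class $\mathcal G_q(a,b)$ is defined by $Q(a\le\theta\le b)=1$, and the class $\mathcal H_q(b)$ by $\int\theta\,dQ\le b$. Thus
$$\mathcal G_q(a,b)\subset\mathcal G_q(0,b)\subset\mathcal H_q(b).$$
By Bernstein's theorem, $\mathcal H_1(b)$ consists of the completely monotone densities bounded by $b$.

### 3.2. Exact asymptotic risks

For $0<a<b$, let $M_k$ be the maximum of $\mathbb E_f(Y^{k-1/2})$ over $\mathcal G_q(a,b)$. It is attained at $\gamma_{1,b}$ if $k=0$ and at $\gamma_{q,a}$ otherwise:
$$M_0=\sqrt{\pi b},\qquad M_k=\frac{k!\,\Gamma(k+\frac12)\,\Gamma(q+k-\frac12)}{\Gamma(2k+\frac12)\,\Gamma(q)}\,a^{1/2-k}\quad(k\ge1).$$

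**Theorem 3.1.** *For fixed $k\ge0$, $q\ge1$ and $0<a<b$,*
$$\mathcal R_n(\mathcal G_q(a,b))\sim\frac{d_kM_k}{n}\left(\frac{\mathrm{AGM}(b,b-a)}{\pi}\,\log n\right)^{k+1/2}.$$
*The maximal risk of $\tilde f$, which does not use $a$, $b$ or $q$, has the same equivalent.*

For $k\ge1$, this constant diverges as $a\to0$, and the rate changes in the limit. For $z>0$, let $\eta(z)>0$ solve $z\eta\sqrt{1+\eta^2}=1$. Define
$$H_k(z)=\frac{\eta(z)}{(1+\eta(z)^2)^k},\qquad h_{k,q}=\max_{p\le q}\ \max_{t>0}\ \mathbb E\,H_k(tZ_pU),$$
where $Z_p\sim\gamma_{p,1}$ is independent of $U$. For $k\ge1$ the maximum exists, because $H_k$ is positive and continuous and vanishes at $0$ and $\infty$.

**Theorem 3.2.** *For fixed $q\ge1$ and $b>0$,*
$$\mathcal R_n(\mathcal G_q(0,b))\sim\frac{b\sqrt{\log n}}{\pi n}\quad(k=0),\qquad \mathcal R_n(\mathcal G_q(0,b))\sim\frac{b\,d_k\,h_{k,q}}{\pi^{2k}}\,\frac{(\log n)^{2k}}n\quad(k\ge1).$$

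**Theorem 3.3.** *For fixed $q\ge1$ and $b>0$,*
$$\mathcal R_n(\mathcal H_q(b))\sim\frac{b\,(\log n)^2}{2\pi^2n}\quad(k=0),\qquad \mathcal R_n(\mathcal H_q(b))\sim\frac{k\,b\,d_k}{\pi^{2k+1}(2k+2)(2k+3)}\,\frac{(\log n)^{2k+3}}n\quad(k\ge1).$$

For $k\ge1$, the three risks come from different parts of the half-line: $x\asymp1$, $x\asymp\log n$ and $1/n\ll x\ll1$ respectively.

### 3.3. Lower bounds for Laguerre estimators

Let $\hat f_{m,\lambda}$ be the estimator with $c=0$ and $\Lambda=(\lambda,\dots,\lambda)$ of length $m$. It is the estimator of BCG in a dilated Laguerre basis. It attains the rate of Theorem 3.1, but no dilation gives the constant.

**Theorem 3.4.** *Fix $k\ge0$, $q\ge1$, $0<a<b$ and $\lambda>0$. With $r=\max_{\theta\in[a,b]}|\theta-\lambda|/(\theta+\lambda)$,*
$$\inf_m\sup_{f\in\mathcal G_q(a,b)}\mathbb E_f\|\hat f_{m,\lambda}-f\|^2\sim\frac{d_kM_k}n\left(\frac{\lambda\log n}{\log(1/r)}\right)^{k+1/2}.$$
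*The limit of the ratio of this quantity to $\mathcal R_n(\mathcal G_q(a,b))$ is at least $(\pi/2)^{k+1/2}$.*

The last factor is about $1.97$ for $k=1$ and $3.09$ for $k=2$.

Next let $\rho_m$ be the operator norm of the band matrix $H_m^{(k)}$ of BCG, which maps the first $m+k$ Laguerre coefficients of $Tf$ to the first $m$ of $f$. Their rule (14) selects the minimizer $\hat m$ of $-\|\hat f_{m,1}\|^2+\kappa m\rho_m^2/n$ over $\{m\ge1:m\rho_m^2\le n\}$. Under censoring, this rule misses the rate as well.

**Proposition 3.5.** *Let $k\ge1$, $\kappa>0$ and $f=\gamma_{1,\theta}$ with $\theta\ne1$. Then*
$$\liminf_n\ n(\log n)^{-2k}\,\mathbb E_f\|\hat f_{\hat m,1}-f\|^2>0.$$

## 4. Concluding remarks

The lower bounds use only finite mixtures, with $O(\log n)$ components in Theorem 3.1 and $O(\log^2n)$ in Theorems 3.2 and 3.3. These theorems therefore remain true if the classes are restricted to finite mixtures. They say nothing about a fixed number of components. Adaptation is proved only for the classes of Theorem 3.1.

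The optimal estimator of Theorem 3.1 differs from a Laguerre estimator in two ways. Its exponents are spread according to (6). It also projects in $\mathbb L^2(e^{2cx}dx)$ with $2c$ close to $a$, although the loss is unweighted. The upper bound works for $2c<a$ and the lower bound for $2c>a$. The value $\mathrm{AGM}(b,b-a)$ appears where they meet.

## 5. Proofs

Inequalities involving $n$ are meant for $n$ large. We write $O(\omega^{-\infty})$ for a quantity that is $O(\omega^{-j})$ for every $j$.

### 5.1. Local behaviour of exponential sums

Extend functions on $\mathbb R^+$ by zero. Let $\mathbf 1_\pm$ be the indicators of $\mathbb R^\pm$, $\mathcal L$ the Laplace transform, and $\mathcal F\phi(t)=\int e^{-ity}\phi(y)dy$. Let $\mathbf B$ be the unitary operator on $\mathbb L^2(\mathbb R)$ with Fourier multiplier $B(it)$.

A function of $\mathbb L^2(\mathbb R^+)$ is orthogonal to $S_\Lambda$ exactly when its Laplace transform vanishes on $\Lambda$, with multiplicities. By the Paley–Wiener theorem, these functions form $\mathbf B\,\mathbb L^2(\mathbb R^+)$; this is the usual description of a model space (Nikolski (1986)). Hence, for $v\in\mathbb L^2(\mathbb R)$,
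$$\|v-Pv\|^2=\|\mathbf 1_-v\|^2+\|\mathbf 1_+\mathbf B^*v\|^2,\qquad\|Pv\|\le\|\mathbf 1_-\mathbf B^*v\|.\tag{7}$$
Moreover $\mathbf 1_+\mathbf B^*e^{-\theta\cdot}=B(\theta)e^{-\theta\cdot}$. Differentiating in $\theta$ gives
$$\|(I-P)\gamma_{1,\theta}\|^2=\frac\theta2B(\theta)^2,\qquad\|(I-P)\gamma_{p,\theta}\|\le C_p\sqrt\theta\sum_{l<p}\theta^l|B^{(l)}(\theta)|.\tag{8}$$

For $u\in S_\Lambda$, write $\mathcal Lu(z)=N(z)/\prod(z+\lambda_j)$ with $\deg N<m$. Define $\check u\in S_\Lambda$ by replacing $N(z)$ with $(-1)^mN(-z)$. Then $\|\check u\|=\|u\|$, and
$$\mathcal Lu(z)=B(z)\,\mathcal L\check u(-z),\qquad|\mathcal L\check u(-z)|\le\|u\|/\sqrt{2t}\quad\text{if }\operatorname{Re}z=-t<0.\tag{9}$$

**Lemma 5.1.** *Let $u\in S_\Lambda$, $\|u\|=1$, $l\ge0$ and $x>0$.*

*(a) If $\xi\ge1/x$ and $\tau(\xi)\le x/2$, then $|u^{(l)}(x)|\le C_l\xi^{l+1/2}$ and $\int_x^{2x}(u^{(l)})^2\le C_l\xi^{2l}$.*

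*(b) For each $\zeta\in\{\sigma,\sqrt{\sigma/x},\Omega/x\}$, we have $|u^{(l)}(x)|\le C_l\zeta^{l+1/2}$.*

*Proof.* (a) For $y\ge x$, the residue theorem gives $u^{(l)}(y)=(2\pi i)^{-1}\int z^le^{zy}\mathcal Lu(z)\,dz$. The path consists of the segment $[-i\xi,i\xi]$ and the rays $z=-t\pm i(\xi+t)$, $t>0$. By Plancherel's theorem, the segment contributes a function of $y$ with $\mathbb L^2$-norm at most $\xi^l$ and supremum at most $\xi^{l+1/2}$.

On the rays, $\log|B(z)|=\sum_j\operatorname{artanh}t_j$, where
$$t_j=\frac{2\lambda_jt}{\lambda_j^2+|z|^2}\le\frac t{|z|}\le\frac1{\sqrt2}.$$
So $\log|B(z)|\le\frac32t\,\tau(|z|)\le\frac34tx$. By (9), the rays contribute at most
$$C_l\int_0^\infty(\xi+t)^le^{-tx/4}t^{-1/2}dt\le C_l'\,\xi^lx^{-1/2}.$$
Both bounds follow.

(b) For $\zeta=\sigma$ we use an $\mathbb L^2$ Markov inequality of the type proved by Borwein *et al.* (1994). Choose the basis $(\psi_j)$ adapted to the nested spaces $S_{(\lambda_1,\dots,\lambda_j)}$. The matrix $\langle\psi_i',\psi_j\rangle$ is triangular with diagonal $-\lambda_j$, and
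$$\langle\psi_i',\psi_j\rangle+\langle\psi_i,\psi_j'\rangle=-\psi_i(0)\psi_j(0).$$
Thus $\psi_j(0)^2=2\lambda_j$, the entries are bounded by $2\sqrt{\lambda_i\lambda_j}$, and the Frobenius norm is at most $\sigma$. Hence $|u^{(l)}(x)|^2\le2\|u^{(l)}\|\,\|u^{(l+1)}\|\le2\sigma^{2l+1}$.

This also covers $\zeta=\sqrt{\sigma/x}$ when $x\le1/\sigma$. When $x>1/\sigma$, apply (a) with $\xi=\sqrt{2\sigma/x}$, using $\tau(\xi)\le\sigma/\xi^2$. For $\zeta=\Omega/x$, apply (a) with $\xi=2\Omega/x$. □

Let $K_y^{(l)}=\sum_j\psi_j^{(l)}(y)\psi_j$, so that $\|K_y^{(l)}\|=\sup\{|u^{(l)}(y)|:u\in S_\Lambda,\|u\|=1\}$. Define the unitary map $W\phi(y)=\sqrt\xi\,\phi(\xi(y-x))$. Put $s(w)=\sin w/(\pi w)$, so that $\|s^{(k)}\|^2=k!^2d_k$. Part (b) below is an analogue of the sine-kernel limits for orthogonal polynomials (see Lubinsky (2016)).

**Lemma 5.2.** *Along a regular sequence, the following hold.*

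*(a) Suppose that the functions $\mathcal F\phi_n$ are supported in a fixed compact subset of $\{0<|t|<1\}$, and that their derivatives of each order are uniformly bounded. Then $\|(I-P)W\phi_n\|=O(\omega^{-\infty})$.*

*(b) For every $l\ge0$, $\ \xi^{-l-1/2}W^{-1}K_x^{(l)}\to(-1)^ls^{(l)}$ in $\mathbb L^2(\mathbb R)$.*

*Proof.* (a) Since $\frac d{dt}\log B(it)=-i\tau(t)$,
$$\mathbf B^*W\phi_n(y)=\frac{\sqrt\xi}{2\pi}\int e^{i\Theta(t)}\mathcal F\phi_n(t)\,dt,\qquad\Theta'(t)=\xi\,(y-x+\tau(\xi t)).$$
By regularity and the monotonicity of $\tau$, there is $\delta>0$ such that $(1+\delta)x\le\tau(\xi t)\le Cx$ on the support. So $\Theta'\ge\xi y+\delta\omega$ for $y\ge0$. Also $|t^j\tau^{(j)}(t)|\le C_j\tau(t)$, term by term, and therefore $|\Theta^{(j)}|\le C_j\omega$ for $j\ge2$.

Integrating by parts $j$ times gives $|\mathbf B^*W\phi_n(y)|\le C_j\sqrt\xi\,(\xi y+\omega)^{-j}$ for $y\ge0$. In addition, $\|\mathbf 1_-W\phi_n\|^2=\int_{-\infty}^{-\omega}|\phi_n|^2=O(\omega^{-\infty})$. Now use (7).

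(b) If $\mathcal F\phi\in C_c^\infty(\{|t|>1\})$, then $\Theta'\le-(\xi|y|+\delta\omega)$ for $y\le0$. The same argument and (7) give $\|PW\phi\|\to0$. With (a) and a density argument, this shows that $W^{-1}PW\chi\to s*\chi$ for every $\chi\in\mathbb L^2(\mathbb R)$.

Consider the $\mathbb L^2$-valued function $F(w)=\xi^{-1/2}W^{-1}K^{(0)}_{x+w/\xi}$ on $[-1,1]$. Choose $t_0$ with $\varrho(t_0)<1/4$. Lemma 5.1(a), with frequency $t_0\xi$, shows that each derivative of $F$ is uniformly bounded. For $\chi\in C_c^\infty(-1,1)$,
$$\int F^{(l)}(w)\chi(w)\,dw=(-1)^lW^{-1}PW\chi^{(l)}\longrightarrow(-1)^ls^{(l)}*\chi .$$
If $\chi$ is a probability density supported in $[-\delta,\delta]$, the left side is within $C\delta$ of $F^{(l)}(0)$. Let $\delta\to0$. □

### 5.2. Proof of Proposition 2.1

By (2), $\mathbb E\hat f_{\Lambda,c}=e^{-c\cdot}P(e^{c\cdot}f)$. The bias-variance decomposition gives (3) and the statement for $c=0$. By the Leibniz formula,
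$$J_y=e^{cy}\sum_{l=0}^kR_l(cy)\,y^lK_y^{(l)},$$
where the $R_l$ are polynomials of degree at most $k$ that depend only on $k$, and $R_k=1/k!$. So (4) follows from Lemma 5.1(b).

Along a regular sequence with $cx$ bounded, Lemma 5.2(b) gives
$$e^{-cx}x^{-k}\xi^{-k-1/2}\,W^{-1}J_x\to(-1)^ks^{(k)}/k! .$$
Under $W^{-1}$, multiplication by $e^{-c(\cdot-x)}\mathbf 1_+$ becomes multiplication by $e^{-cxw/\omega}\mathbf 1_{w>-\omega}$. This factor is bounded and tends to $1$ pointwise, which proves (5). □

### 5.3. Properties of the exponents

Put
$$G(\theta,\lambda)=\log\left|\frac{\theta+\lambda}{\theta-\lambda}\right|=\log\coth\frac{|\log(\theta/\lambda)|}2,\qquad G\mu(\theta)=\int G(\theta,\lambda)\,\mu(d\lambda).$$
Call a sequence of measures $\mu$ as in Section 2.4 *admissible* if their mass is at most $CL^2$ and $\mu([\lambda,\lambda e^h])\le CL\sqrt h$ for all $\lambda>0$ and $0<h\le1$.

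**Lemma 5.3.** *Let $\Lambda=\Lambda(\mu)$, with $\mu$ supported in $(0,\beta]$. Then*
$$\Big|\sigma-2\int\lambda\,d\mu\Big|\le2\beta,\qquad\Big|\tau(\xi)-\int\frac{2\lambda\,d\mu}{\lambda^2+\xi^2}\Big|\le\frac1\xi.\tag{10}$$
*If $\mu$ is admissible, then for $p\le q$, $\theta>0$ and $u=\sum_ju_je^{-\lambda_j\cdot}$,*
$$\|(I-P)\gamma_{p,\theta}\|\le L^C\sqrt\theta\,e^{-G\mu(\theta)},\qquad|u_j|\le4\sqrt{\lambda_j}\,e^{G\mu(\lambda_j)}\|u\|.\tag{11}$$

*Proof.* The distribution functions of $\mu$ and $\sum\delta_{\lambda_j}$ differ by at most $1/2$. So the two integrals of a function vanishing at infinity differ by at most half its total variation. This gives (10).

Let $\tilde G=\min(G,3\log L)$. Admissibility yields $\mu(G(\theta,\cdot)>t)\le CLe^{-t/2}$ for $t\ge3\log L$, so that $\int(G-\tilde G)\,d\mu\le1$. Hence
$$\Big|\sum_j\tilde G(\theta,\lambda_j)-G\mu(\theta)\Big|\le3\log L+1.\tag{12}$$

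The $j$-th factor of $B(\theta)$ has modulus at most $e^{-\tilde G(\theta,\lambda_j)}$. Its $l$-th derivative, multiplied by $\theta^l$, has modulus at most $2\,l!\le2\,l!\,L^3e^{-\tilde G(\theta,\lambda_j)}$. Since $m\le CL^2$, the Leibniz formula, (12) and (8) give the first bound in (11).

Distinct $\log\lambda_j$ are at least $(CL)^{-2}$ apart, so $G(\lambda_j,\lambda_i)=\tilde G(\lambda_j,\lambda_i)$ for $i\ne j$. By (12), $\sum_{i\ne j}G(\lambda_j,\lambda_i)\le G\mu(\lambda_j)+1$. Taking the residue of (9) at $-\lambda_j$ gives
$$|u_j|\le\sqrt{2\lambda_j}\,\|u\|\exp\sum_{i\ne j}G(\lambda_j,\lambda_i),$$
and the second bound follows. □

Consider now $\mu=\mu_{\alpha,\beta,\ell}$. The image of $2\lambda\,d\mu$ under $\lambda\mapsto\lambda^2$ is $\ell A/\pi$ times the arcsine law on $[\alpha^2,\beta^2]$. The Stieltjes transform of this law gives
$$2\int\lambda\,d\mu=\frac{\ell A}\pi,\qquad\int\frac{2\lambda\,d\mu}{\lambda^2+\xi^2}=\frac{\ell A}{\pi\sqrt{(\xi^2+\alpha^2)(\xi^2+\beta^2)}}.\tag{13}$$
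It also evaluates $(G\mu)'(\theta)=-\mathrm{p.v.}\int2\lambda\,d\mu/(\theta^2-\lambda^2)$, which vanishes on $(\alpha,\beta)$. As $G\mu$ is continuous and vanishes at infinity, on $[\alpha,\beta]$ we have
$$G\mu=\frac{\ell A}\pi\int_\beta^\infty\frac{d\theta}{\sqrt{(\theta^2-\alpha^2)(\theta^2-\beta^2)}}=\frac{\ell A}\pi\int_0^{\pi/2}\frac{dt}{\sqrt{\beta^2-\alpha^2\sin^2t}}=\frac\ell2.\tag{14}$$
The last step is Gauss's formula for the AGM.

Since $A\le\beta$, the density of $\mu$ in the variable $\log\lambda$ is at most $\ell(1-\alpha^2/\lambda^2)^{-1/2}(1-\lambda^2/\beta^2)^{-1/2}$. So $\mu$ is admissible when $\ell\le2L$ and $1/C\le\log(\beta/\alpha)\le CL$.

### 5.4. A general lower bound

**Lemma 5.4.** *Fix $\epsilon\in(0,1)$. For each $n$, take $\Lambda=\Lambda(\mu)$ with $\mu$ admissible, a number $c\ge L^{-C}$, and a density $f_*\le C$. Put $\theta_j=\lambda_j+c$ and assume that*
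$$\sqrt{\lambda_j}\,e^{G\mu(\lambda_j)}\le Cn^{(1-\epsilon)/2}\ \text{ for all }j,\qquad e^{-2cy}\le L^C\,Tf_*(y)\ \text{ for all }y>0.\tag{15}$$
*Then there is a prior on densities of the form*
$$f=\Big(1-\sum_j\frac{w_j}{\theta_j}\Big)f_*+\sum_jw_je^{-\theta_j\cdot},\qquad w_j\ge0,\quad\sum_jw_j(1+1/\theta_j)\le n^{-\epsilon/5},\tag{16}$$
*whose quadratic Bayes risk $r_n(x)$ for estimating $f(x)$ satisfies*
$$n\,r_n(x)\ge(1-o(1))\,d_k\,Tf_*(x)\,x^{2k}\xi^{2k+1}\tag{17}$$
*along every regular sequence such that:*

- *$cx=O(1)$, $\omega\ge L^{1/3}$ and $Tf_*(x)\le L^C$;*
- *$Tf_*(y)/Tf_*(x)\to1$ whenever $y/x\to1$;*
- *$Tf_*(x)\,x^{2k}\xi^{2k+1}\to\infty$.*

The prior does not depend on $x$. Hence $\mathcal R_n(\mathcal C)\ge\int r_n(x)\,dx$ for every class $\mathcal C$ that contains the densities (16).

*Proof.* **Step 1: the prior.** Let $\delta=n^{-1/2+\epsilon/8}$. Take $\vartheta_1,\dots,\vartheta_m$ independent, with density $\delta^{-1}\cos^2(\pi t/(2\delta))$ on $[-\delta,\delta]$. This density has Fisher information $\pi^2/\delta^2$. Set
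$$g_\vartheta=n^{-\epsilon/4}\sum_je^{-\theta_j\cdot}+e^{-c\cdot}\sum_j\vartheta_j\psi_j,\qquad f_\vartheta=\Big(1-\int g_\vartheta\Big)f_*+g_\vartheta .$$
By (11) and (15), the coefficients of $\sum\vartheta_j\psi_j$ on the functions $e^{-\lambda_j\cdot}$ are $O(Ln^{-3\epsilon/8})$. So $f_\vartheta$ has the form (16), with $0\le w_j\le2n^{-\epsilon/4}$. In particular $Tf_\vartheta\ge(1-o(1))Tf_*$ uniformly.

**Step 2: the van Trees inequality.** We use the following form (Gill and Levit (1995)). For any direction in the parameter space, the Bayes risk of an affine functional is at least its squared directional derivative, divided by the sum of the mean Fisher information of the sample and the Fisher information of the prior in that direction.

Take the direction given by the coordinates of $u\in S_\Lambda$. Put $g=e^{-c\cdot}u$, $\bar g=\int g=\int Tg$ and $I(g)=\int(Tg)^2/Tf_*$. The derivative of $f_\vartheta$ is $g-\bar gf_*$, and
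$$\int\frac{(Tg-\bar g\,Tf_*)^2}{Tf_*}=I(g)-\bar g^2.$$
Therefore $\bar g^2\le I(g)$ and
$$r_n(x)\ge\frac{(g(x)-\bar gf_*(x))^2}{(1+o(1))\,nI(g)+\pi^2\|u\|^2/\delta^2}.\tag{18}$$

**Step 3: the direction.** Fix a real $\phi$ with $\mathcal F\phi\in C_c^\infty(\{0<|t|<1\})$ and $\langle\phi,s^{(k)}\rangle\ne0$. Let $h=e^{-c\cdot}W\phi$ on $\mathbb R^+$. Then, on $\mathbb R^+$,
$$e^{c\cdot}D^*h=\frac{(-\omega)^k}{k!}W\phi_n,\qquad\phi_n(w)=(1+w/\omega)^k(\partial_w-c/\xi)^k\phi(w).$$
The $\phi_n$ satisfy the assumptions of Lemma 5.2(a) and converge to $\phi^{(k)}$ in $\mathbb L^2$. Choose $u=(-\omega)^kPW\phi_n/k!$.

By Lemma 5.2(a) and (2), $\|e^{c\cdot}(Tg-h)\|=O(\omega^{-\infty})$. By (15) and $\omega\ge L^{1/3}$, it follows that $\int(Tg-h)^2/Tf_*=O(L^{-\infty})$. The part of $\int h^2/Tf_*$ where $|y/x-1|>\omega^{-1/2}$ is also $O(L^{-\infty})$, since $\phi$ is a Schwartz function. On the remaining part, $e^{-2cy}/Tf_*(y)$ is uniformly equivalent to its value at $x$. Thus
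$$I(g)\sim e^{-2cx}\|\phi\|^2/Tf_*(x)\ge L^{-C}.$$

Since $\omega\sim\xi\tau(\xi)\le m\le CL^2$, we have $\|u\|^2/\delta^2\le L^Cn^{1-\epsilon/4}=o(nI(g))$. By Lemma 5.2(b) with $l=0$,
$$g(x)=e^{-cx}\frac{(-\omega)^k}{k!}\langle W\phi_n,K_x^{(0)}\rangle\sim e^{-cx}\frac{\omega^k\sqrt\xi}{k!}\langle\phi,s^{(k)}\rangle .$$
Consequently
$$\frac{g(x)^2}{I(g)}\sim Tf_*(x)\,x^{2k}\xi^{2k+1}\,\frac{\langle\phi,s^{(k)}\rangle^2}{k!^2\|\phi\|^2}.$$
This tends to infinity, so the term $\bar gf_*(x)=O(\sqrt{I(g)})$ is negligible in (18). Finally, $\phi$ can be taken arbitrarily close to $s^{(k)}$ in $\mathbb L^2$, which gives (17). □

To check (15), we shall use that for $0<u_0<1$,
$$T\gamma_{1,\theta}(y)\ge\mathbb P(U\ge u_0)\,\theta e^{-\theta y/u_0}.\tag{19}$$

### 5.5. Proof of Theorem 3.1

**Variance.** Suppose that the $\lambda_j$ are uniformly bounded and $\sigma\to\infty$. For fixed $x$, the choice $\xi=\sqrt{\sigma/x}$ is regular, with $\varrho(t)=t^{-2}$. By (4) and (5), for fixed $c$,
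$$\frac{V(y)}{\sigma^{k+1/2}}\to d_ky^{k-1/2},\qquad\frac{V(y)}{\sigma^{k+1/2}}\le Cy^{-1/2}(1+y)^{3k}e^{2cy}.$$
For each $a'<a$, all $f\in\mathcal G_q(a,b)$ satisfy $f(x)\le Ce^{-a'x}$, and hence
$$Tf(y)\le C(1+|\log y|)e^{-a'y}.\tag{20}$$
If $0\le2c<a$, dominated convergence therefore gives, uniformly on $\mathcal G_q(a,b)$,
$$\mathbb E_fV(Y)=\sigma^{k+1/2}\big(d_k\,\mathbb E_f(Y^{k-1/2})+o(1)\big).\tag{21}$$

**Upper bound.** Consider $\hat f^{a,b,c,\epsilon}$. We have $e^{c\cdot}\gamma_{p,\theta}=(\theta/(\theta-c))^p\gamma_{p,\theta-c}$. By (11), (14) and Minkowski's inequality, the squared bias is at most $L^Cn^{-1-\epsilon}$. By (10) and (13),
$$\sigma\sim(1+\epsilon)\,\mathrm{AGM}(a+b-2c,\,b-a)\,L/\pi .$$
Apply (3) and (21), then let $\epsilon\downarrow0$ and $c\uparrow a/2$.

**Lower bound.** Take $a/2<c<a$ and $\mu=\mu_{a-c,\,b-c,\,(1-\epsilon)L}$. Let $f_*=(1-\epsilon)f_0+\epsilon\gamma_{1,a}$, where $f_0$ attains $M_k$. Condition (15) follows from (14) and from (19) with $u_0=a/(2c)$. The densities (16) belong to $\mathcal G_q(a,b)$.

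Lemma 5.4 applies at each fixed $x$, with $\xi=\sqrt{\sigma/x}$. By Fatou's lemma,
$$\liminf\frac{n\,\mathcal R_n(\mathcal G_q(a,b))}{\sigma^{k+1/2}}\ge d_k\int x^{k-1/2}\,Tf_*(x)\,dx\ge(1-\epsilon)d_kM_k .$$
Here $\sigma\sim(1-\epsilon)\mathrm{AGM}(a+b-2c,b-a)L/\pi$. Let $\epsilon\downarrow0$ and $c\downarrow a/2$.

**Adaptation.** Let $\nu(v)=(1/n')\sum Dv(Y_i)-\langle v,f\rangle$, the sum being over the observations set aside. Let $\Delta$ be the maximum of $|\nu(v)|$ over the normalized nonzero differences $v$ of two candidates. For every candidate $\hat f$, the definition of $\tilde f$ gives
$$\|\tilde f-f\|^2-\|\hat f-f\|^2\le2\nu(\tilde f-\hat f)\le2\Delta\,(\|\tilde f-f\|+\|\hat f-f\|).$$
Hence $\|\tilde f-f\|\le\|\hat f-f\|+2\Delta$.

A candidate has exponents $\lambda_j+c\le2\lambda_j$. By (10) and (13), each normalized difference $v$ thus lies in a space $S_{\Lambda'}$ whose parameter $\sigma$ is at most $\bar\sigma=CL\log L$. Lemma 5.1(b) gives $(Dv)^2\le C\bar\sigma$ on $(0,1/\bar\sigma]$. Lemma 5.1(a), with $\xi=\sqrt{2\bar\sigma/y}$, gives $\int_y^{2y}(Dv)^2\le C(\bar\sigma y)^k$ for $y\ge1/\bar\sigma$.

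Summing over dyadic intervals with (20), we get $\int(Dv)^2\,Tf\le C\bar\sigma^k\log^2\bar\sigma$. Conditioning on the candidates,
$$\mathbb E\Delta^2\le C(\log L)^2\,\bar\sigma^k(\log\bar\sigma)^2/n'=o(L^{k+1/2}/n)$$
uniformly on $\mathcal G_q(a,b)$. Every quadruple of the list is eventually a candidate, $n-n'\sim n$, and the constant is continuous in $(a,b)$. Approximating $[a,b]$ from outside by rational intervals completes the proof. □

### 5.6. Proof of Theorem 3.2

For the upper bounds, take $c=0$, $\ell=(1+\epsilon)L$ and $\mu=\mu_{1/n,\,b,\,\ell}$. Then $A\to b$, $\sigma\sim b\ell/\pi$ and $\Omega\le CL$. The squared bias is $O(1/n)$: use (11) and (14) for $\theta\ge1/n$, and $\|\gamma_{p,\theta}\|^2\le\theta$ for $\theta<1/n$.

**The case $k=0$.** All densities of the class satisfy $f(y)\le\min(b,C/y)$, and this envelope is integrable against $y^{-1/2}$. So (21) still holds and gives the upper bound. The lower bound follows from Theorem 3.1 by letting $a\downarrow0$.

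**Upper bound for $k\ge1$.** Write $x=\ell z/(\pi b)$ and $\xi=b\eta(z)$. By (10) and (13), this is a regular sequence whenever $z$ converges in $(0,\infty)$. Moreover
$$x^{2k}\xi^{2k+1}=b(\ell/\pi)^{2k}H_k(z).$$
By (5), $V(x)/(b\,d_k(\ell/\pi)^{2k})\to H_k(z)$ uniformly on compact subsets of $(0,\infty)$. Large and small values of $z$ are controlled by (4), which gives
$$V(x)\le CL^{2k}/z,\qquad V(x)\le C\sqrt{L/x}+CL^{2k}z^{k-1/2}.$$
Since $\mathbb E_f(Y^{-1/2})\le C$, we obtain, uniformly on the class,
$$\mathbb E_fV(Y)=b\,d_k(\ell/\pi)^{2k}\big(\mathbb E_fH_k(\pi bY/\ell)+o(1)\big).$$
The last expectation is at most $h_{k,q}$, as one sees by conditioning on $(p,\theta)$. Let $\epsilon\downarrow0$.

**Lower bound for $k\ge1$.** Let $(p,t)$ attain $h_{k,q}$. Take
$$\ell=(1-\epsilon)L,\qquad c=\frac{\pi b}{t\ell},\qquad f_*=\gamma_{p,c},\qquad\mu=\mu_{1/n,\,b-c,\,\ell}.$$
The function $T\gamma_{p,1}$ is nonincreasing, and $T\gamma_{p,1}(y)\ge\mathbb P(U\ge1/2)\,e^{-2y}/(p-1)!$ for $y\ge1$. Since $Tf_*(y)=c\,T\gamma_{p,1}(cy)$, this and (14) give (15). The densities (16) belong to $\mathcal G_q(0,b)$.

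For fixed $z$, take $x$ and $\xi$ as above. The sequence is regular, with $cx=z/t$, $\omega\asymp L$ and $Tf_*(x)x^{2k}\xi^{2k+1}\asymp L^{2k-1}$. So Lemma 5.4 applies. Under $f_*$, the variable $\pi bY/\ell$ has the law of $tZ_pU$. Fatou's lemma in the variable $z$ gives
$$\liminf\ n\,(\pi/\ell)^{2k}\,\mathcal R_n(\mathcal G_q(0,b))\ge b\,d_k\,h_{k,q}.$$
Let $\epsilon\downarrow0$. □

### 5.7. Proof of Theorem 3.3

For $\ell=(1\pm\epsilon)L$, use the admissible measure
$$\mu(d\lambda)=\pi^{-2}(\ell-|\log\lambda|)_+\,d\lambda/\lambda .$$
In the variable $\log\lambda$, its density is Lipschitz with a fixed constant. The kernels $\log\coth(|t|/2)$ and $1/\cosh t$ have finite first absolute moments, and their integrals are $\pi^2/2$ and $\pi$. With (10), this gives, uniformly in $\theta$ and $\xi$,
$$G\mu(\theta)=\tfrac12(\ell-|\log\theta|)_++O(1),\qquad\xi\tau(\xi)=\tfrac1\pi(\ell-|\log\xi|)_++O(1).\tag{22}$$
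Also $\sigma\le Ce^\ell$ and $\Omega\le CL$. For fixed $t\in(0,1)$, the choice
$$x=e^{-\ell t},\qquad\xi=\frac{\ell(1-t)}{\pi x}\tag{23}$$
is regular, with limit function $\varrho(w)=1/w$.

**Upper bound.** Take $\ell=(1+\epsilon)L$ and $c=0$. By (11) and (22), $\|(I-P)\gamma_{p,\theta}\|\le L^Ce^{-\ell/2}(1+\theta)$ for all $\theta$. So the squared bias is $o(1/n)$ on $\mathcal H_q(b)$.

Every $f$ in this class is bounded by $b$. Hence $Tf\le F$ on $(0,1]$, where $F=b$ if $k=0$, and $F(y)=kb\log(1/y)+k$ if $k\ge1$. By (4), $V\le Ce^\ell$ on $(0,e^{-\ell}]$, and $yV(y)\le CL^{2k+1}$ everywhere. So the regions $y\le e^{-\ell}$ and $y\ge1$ contribute $O(L^{2k+1})$ to $\mathbb E_fV(Y)$.

On the remaining region, substitute $y=e^{-\ell t}$. By (5), (23) and dominated convergence,
$$\int_{e^{-\ell}}^1VF\ \sim\ \ell\,d_k\Big(\frac\ell\pi\Big)^{2k+1}\int_0^1(1-t)^{2k+1}F(e^{-\ell t})\,dt.\tag{24}$$
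The last integral equals $b/2$ if $k=0$. If $k\ge1$, it is equivalent to $kb\ell/((2k+2)(2k+3))$. Letting $\epsilon\downarrow0$ gives the stated constants.

**Lower bound.** Take $\ell=(1-\epsilon)L$, $c=(1-\epsilon)b$ and $f_*=\gamma_{1,c}$. Condition (15) follows from (22) and (19). The densities (16) have mean rate parameter at most $c+\sum w_j\le b$, so they belong to $\mathcal H_1(b)$.

As $y\to0$, we have $Tf_*(y)\to c$ if $k=0$, and $Tf_*(y)\sim kc\log(1/y)$ if $k\ge1$. Thus Lemma 5.4 applies along (23). Fatou's lemma in the variable $t$ bounds $n\mathcal R_n(\mathcal H_q(b))$ from below by $1-o(1)$ times the right side of (24), with $c$ in place of $b$. Let $\epsilon\downarrow0$. □

### 5.8. Proof of Theorem 3.4

Here $\sigma=2m\lambda$ and $B(\theta)=((\theta-\lambda)/(\theta+\lambda))^m$. By (8), the maximal squared bias lies between $\frac a2r^{2m}$ and $Cm^{2q}r^{2m}$. By Proposition 2.1 and (21), the maximal variance is equivalent to $d_kM_k(2m\lambda)^{k+1/2}/n$ as $m\to\infty$.

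Put $m^*=L/(2\log(1/r))$. If $m\le(1-\epsilon)m^*$, the maximal squared bias is at least $\frac a2n^{-1+\epsilon}$. For $m=\lceil(1+\epsilon)m^*\rceil$, it is $o(1/n)$. This proves the equivalent.

The quantity $\lambda/\log(1/r)$ equals $\lambda/(2\operatorname{artanh}(\lambda/b))$ for $\lambda\le\sqrt{ab}$, where it decreases. It equals $\lambda/(2\operatorname{artanh}(a/\lambda))$ for $\lambda\ge\sqrt{ab}$, where it increases. With $z=a/b$, its minimum is therefore $b/(2I_1)$, while $\mathrm{AGM}(b,b-a)=b/I_2$, where
$$I_1=\int_0^1\frac{dt}{1-zt^2},\qquad I_2=\int_0^1\frac{dt}{\sqrt{1-(2z-z^2)\sin^2(\pi t/2)}}.$$
It remains to show that $I_2\ge I_1$. This follows from
$$(2-z)\sin^2(\pi t/2)\ge2t^2-zt^4,\qquad z,t\in[0,1].$$
Both sides are affine in $z$. For $z=0$, the inequality is $\sin(\pi t/2)\ge t$. For $z=1$, it is $\cos(\pi t/2)\le1-t^2$, which follows from the product formula for the cosine. □

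### 5.9. Proof of Proposition 3.5

Let $a_j$, $j\ge0$, be the Laguerre coefficients of $f$, and $\hat a_j$ their estimators. By (8), $a_j^2=a_0^2r^{2j}$ with $r=|\theta-1|/(\theta+1)\in(0,1)$.

The matrices $H_m^{(k)}$ are nested, so $\rho_m$ is nondecreasing. By Corollary 2.1 of BCG, $\rho_m^2\ge c_0m^{2k}$ for some $c_0>0$. Comparing the criterion at $j+1$ and at $j\ge1$, we see that $\hat m=j+1$ implies
$$\hat a_j^2\ge t_j:=c_0\kappa(j+1)^{2k}/n .$$

Let $j_0$ be the first index with $a_j^2\le t_j/4$. Then $j_0\asymp L$, and this inequality persists for $j\ge j_0$. By (21), $\sum_{j<m}\operatorname{Var}(\hat a_j)\le Cm^{k+1/2}/n$. Chebyshev's inequality and summation over dyadic blocks give
$$\mathbb P(\hat m>j_0)\le\sum_{j\ge j_0}\frac{4\operatorname{Var}(\hat a_j)}{t_j}\le Cj_0^{1/2-k}\to0 .$$
On $\{\hat m\le j_0\}$, the loss is at least $a_{j_0}^2=r^2a_{j_0-1}^2>r^2t_{j_0-1}/4$, which has order $L^{2k}/n$. □
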